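\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\osc}{osc}

\title{\bf\Large An elementary proof of the large-sample theorem for network quantile causal effects under partial interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under partial interference, a treatment policy changes the outcome distribution through both an individual's own treatment and that of the rest of the cluster. Cheng and Li proposed a smoothed, cross-fitted estimator for the quantiles of this distribution. Their main theorem asserts that it is asymptotically normal and efficient, and that its sandwich standard error is consistent. We give a short, self-contained proof. The estimating function is monotone, so it suffices to compute its mean and variance at one nonrandom point. Its slope is controlled by a histogram. No empirical process theory is used, and the only limit theorems quoted are the classical law of large numbers and central limit theorem. We also make explicit a bound on the weights and a regularity condition on the kernel, and show by example that the theorem fails without them.
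\end{abstract}

\section{Introduction}

\subsection{Background and motivating question}

Quantiles of potential outcomes show which part of a population an intervention affects. Estimating them efficiently is harder than estimating means, because the outcome regression in the efficient score must be evaluated at the unknown quantile. \citet{kallus} resolved this by fitting the regression once, at a preliminary estimate. \citet{CL}, hereafter CL, carried this construction over to clustered data with interference. They allow treatment policies that depend on the propensity score, as \citet{lee} did for means, and they smooth the score so that its derivative yields a standard error. Their Theorem~2 justifies the resulting Wald interval. Its proof is in a separate supplement, which we were unable to consult.

Existing analyses of such estimators control the score over a class of functions. \citet{kallus} prove a general theorem for estimating equations under a uniform entropy condition. \citet{jiang} and \citet{liu} observe that freezing the regression at a preliminary quantile leaves a convex objective. They combine convexity with maximal inequalities or entropy conditions to obtain results that are uniform in the quantile level. \citet{feng} adapt the smoothed estimator to unmeasured confounding, where the weights may be negative, and avoid estimating the slope by inverting a test. This article asks how little is needed for both parts of CL's theorem.

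\subsection{Our contributions}

First, we reduce everything except the slope to one mean and variance calculation at a nonrandom threshold (Proposition~\ref{prop:point}). Monotonicity turns that calculation into consistency, the $\sqrt n$ rate, asymptotic linearity, and convergence of the numerator of the sandwich. Second, we handle the slope by counting weighted outcomes in bins much narrower than the bandwidth (Proposition~\ref{prop:slope}). This takes one exponential moment and needs no rate for any nuisance estimator. Neither step uses covering numbers, symmetrization, chaining, or a derivative of the kernel. We derive the identification formula and the efficient influence function directly, so no result of CL is assumed.

The individual devices have earlier sources. The passage from pointwise expansions to a quantile by monotonicity is due to \citet{ghosh}. It is the derivative form of the convexity argument of \citet{hjort}, and the monotonicity here is the counterpart of the convexity noted by \citet{jiang} and \citet{liu}. Applying Chebyshev's inequality conditionally on the training data is standard in cross-fitting \citep{dml}. Our bias identity is the usual doubly robust one with the policy remainder of \citet{lee}; see also Theorem~2 of \citet{feng}. Uniform consistency of density estimates with Riemann integrable kernels goes back to \citet{bertrand} and \citet{devroye}, and we borrow the idea of approximating the kernel by a step function from that literature. Our contribution is to show that these devices suffice.

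\section{Problem setup}

\subsection{Data structure and notations}

We observe independent copies $O_1,\dots,O_n$ of a cluster $O=(X,A,Y)$. The baseline information $X$ includes the cluster size $M$, which is bounded. The treatment vector $A$ lies in $\mathcal A(M)\subseteq\{0,1\}^M$, and $Y=(Y_1,\dots,Y_M)$ collects the outcomes. Potential outcomes are written $Y_j(a)$. Suppressing dependence on $X$, put
\[
D(a)=\I(A=a),\qquad \pi(a)=\PP(A=a\mid X),\qquad m_j(\theta,a)=\PP(Y_j\le\theta\mid A=a,X).
\]
We write $P$ for expectation over a new cluster with all fitted functions held fixed, and $P_n$ for the sample average. For an array $g=g_j(a)$, define
\[
\av{g}=\frac1M\sum_{j=1}^M\sum_{a\in\mathcal A(M)}g_j(a),\qquad \|g\|=\big(P\av{g^2}\big)^{1/2}.
\]
The indices $j$ and $a$ are omitted from arrays, so that $Y$ inside $\av{\cdot}$ means $Y_j$.

\subsection{Policies and quantile estimands}

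A policy $H$ is a probability mass function on $\mathcal A(M)$, determined by $X$ and possibly by $\pi(\cdot)$. As in CL, it has a conditional influence function $\Omega^H(A;a)$. This means that, along a submodel indexed by $\varepsilon$ with score $S$,
\begin{equation}\label{eq:omega}
\sum_{a'}\pi(a')\,\Omega^H(a';a)=0,\qquad
\frac{d}{d\varepsilon}H_\varepsilon(a)\Big|_{\varepsilon=0}=\E\{\Omega^H(A;a)S\mid X\}.
\end{equation}
Fix $t\in\{\star,0,1\}$ and define the probability mass functions
\[
w_j(a)=H(a)\quad(t=\star),\qquad
w_j(a)=\I(a_j=t)\{H(0,a_{-j})+H(1,a_{-j})\}\quad(t=0,1).
\]
For the estimand to be defined, these must be supported on $\mathcal A(M)$. Let $\Omega=\Omega_j(A;a)$ be obtained from $\Omega^H$ by the same linear operation. Then \eqref{eq:omega} also holds for the pair $(w,\Omega)$.

Choose an individual $j$ uniformly from the cluster, draw $a$ from $w_j$, and let $F$ be the distribution function of $Y_j(a)$. The target $\theta_0$, written $Q_H^{(t)}(q)$ in CL, is the $q$-quantile of $F$ for a fixed $q\in(0,1)$.

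\begin{assumption}[Identification]\label{a:id}
For all $a\in\mathcal A(M)$, we have $Y_j=Y_j(a)$ when $A=a$, $Y_j(a)\perp A\mid X$, and $\pi(a)>0$. The point $\theta_0$ lies in an open interval $\Theta$ on which $F$ is continuous and strictly increasing, and $C:=F'(\theta_0)>0$.
\end{assumption}

These are CL's identifying assumptions, together with the positivity of $C$ that their asymptotic variance presupposes. They give $\PP\{Y_j(a)\le\theta\mid X\}=m_j(\theta,a)$. Writing $\mu=m(\theta_0)$ and using $\av{w}=1$, we obtain
\begin{equation}\label{eq:id}
F(\theta)=P\av{w\,m(\theta)},\qquad P\av{w(\mu-q)}=0.
\end{equation}

\section{Nonparametric efficient estimation}

\subsection{The estimator}

Split the clusters, independently of the data, into a fixed number of folds. For each fold, use the other folds to compute a preliminary quantile $\widetilde\theta$, a regression $\widehat\mu=\widehat m(\widetilde\theta)$, and a propensity score $\widehat\pi$. CL divide the training data further among these tasks, but that division plays no role below. As in Step~2c of their algorithm, $\widehat w$ and $\widehat\Omega$ are obtained by substituting $\widehat\pi$ for $\pi$. In particular,
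\begin{equation}\label{eq:plug}
0\le\widehat w\le1,\qquad \sum_{a'}\widehat\pi(a')\,\widehat\Omega_j(a';a)=0.
\end{equation}
Given a distribution function $\Phi$ and a bandwidth $h=h_n>0$, the fitted and true scores are
\begin{align*}
\widehat\gamma(\theta)&=\av{\frac{D\widehat w}{\widehat\pi}\Big\{\Phi\Big(\frac{\theta-Y}{h}\Big)-\widehat\mu\Big\}+(\widehat w+\widehat\Omega)(\widehat\mu-q)},\\
\gamma_0&=\av{\frac{Dw}{\pi}\big\{\I(Y\le\theta_0)-\mu\big\}+(w+\Omega)(\mu-q)}.
\end{align*}
These are CL's scores with the terms regrouped.\footnote{We read the factor $\I(a_{ij}=0)$ in their Proposition~2 as $\I(a_{ij}=t)$. Their influence function is $\gamma_0/C$ and ours is $-\gamma_0/C$; the sign does not affect the variance.} Let $\widehat\gamma_i(\theta)$ be the fitted score at $O_i$, using the fits that exclude the fold of $i$, and put $\Psi_n(\theta)=n^{-1}\sum_i\widehat\gamma_i(\theta)$. The estimator $\widehat\theta$ is any approximate root, and $\widehat\sigma^2$ is its sandwich variance:
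\[
\Psi_n(\widehat\theta)=\op(n^{-1/2}),\qquad
\widehat\sigma^2=\frac{n^{-1}\sum_i\widehat\gamma_i(\widehat\theta)^2}{\Psi_n'(\widehat\theta)^2}.
\]
The parameter $\theta$ enters only through $\Phi$, with a nonnegative coefficient. Hence \emph{every $\widehat\gamma_i$ is nondecreasing in $\theta$}, and so is $\Psi_n$.

\subsection{Large-sample properties}

\begin{assumption}[Smoothing]\label{a:smooth}
The density $\phi=\Phi'$ is symmetric with finite second moment, and $nh^4\to0$.
\end{assumption}

\begin{assumption}[Nuisance functions]\label{a:nuis}
There are a constant $K$ and sequences $r_\theta,r_\pi,r_m,r_\Omega,r_H\to0$ such that the following hold for every fold.
\begin{itemize}
\item[(a)] The quantities $1/\pi$, $1/\widehat\pi$, $|\widehat\mu|$, $|\Omega|$ and $|\widehat\Omega|$ are at most $K$.
\item[(b)] Each $m_j(\cdot,a)$ has a density $m'\le K$, and $|m''|\le K$ on $\Theta$.
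\item[(c)] With $R=\widehat w-w+\sum_{a'}\pi(a')\widehat\Omega(a';\cdot)$,
\begin{gather*}
|\widetilde\theta-\theta_0|=\Op(r_\theta),\qquad \|\widehat\pi-\pi\|=\Op(r_\pi),\qquad \sup_{\theta\in\Theta}\|\widehat m(\theta)-m(\theta)\|=\Op(r_m),\\
\|\widehat\Omega-\Omega\|=\Op(r_\Omega),\qquad \|R\|=\Op(r_H^2).
\end{gather*}
\end{itemize}
\end{assumption}

\begin{assumption}[For the standard error only]\label{a:kernel}
We have $nh/\log n\to\infty$, and $\phi$ is directly Riemann integrable:
\[
\omega(s):=\sup_{x\in\R}\ s\sum_{k\in\mathbb Z}\osc\big(\phi;[x+ks,x+(k+1)s]\big)\longrightarrow0\quad\text{as }s\downarrow0,
\]
where $\osc$ denotes the supremum minus the infimum over the interval.
\end{assumption}

Since $M$ is bounded, Assumptions~\ref{a:smooth} and \ref{a:nuis}(b,c) follow from CL's Assumptions~6 and~7. Their bandwidths $h\asymp n^{-r}$, $1/4<r<1$, all satisfy $nh/\log n\to\infty$.

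Two conditions are more explicit than in their text. We read their boundedness assumption as a uniform bound that includes the inverse propensity scores. For the standard error, we also require direct Riemann integrability. It holds for every kernel of finite total variation $V$, since then $\omega(s)\le sV$, and so for the Gaussian kernel and all the usual alternatives. Section~\ref{sec:needed} shows that the theorem is false if either condition is omitted.

\begin{theorem}[Theorem~2 of CL]\label{thm:main}
Suppose that Assumptions~\ref{a:id}--\ref{a:nuis} hold, and let $\sigma^2=P\gamma_0^2/C^2$.
\begin{itemize}
\item[(a)] If $r_H=o(n^{-1/4})$ and $r_\pi(r_m+r_\theta)=o(n^{-1/2})$, then
\[
\sqrt n(\widehat\theta-\theta_0)=-\sqrt n\,P_n\gamma_0/C+\op(1)\ \overset d\longrightarrow\ N(0,\sigma^2),
\]
and $\sigma^2$ is the nonparametric efficiency bound for $\theta_0$.
\item[(b)] If Assumption~\ref{a:kernel} holds, then $\widehat\sigma=\sigma+\op(1)$. The rate conditions of part (a) are not required.
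\end{itemize}
\end{theorem}

Part (a) is slightly stronger than the original. CL assume $(r_\pi+r_H)(r_m+r_\theta)=o(n^{-1/2})$ and $nh\to\infty$, whereas we need neither the product involving $r_H$ nor a lower bound on $h$. The linear expansion also gives joint normality for finitely many choices of $(H,t,q)$, and hence normality of the estimated direct, spillover, total and overall effects.

\subsection{The two steps of the proof}

The first step concerns a single nonrandom threshold. Put $\rho_n=h^2+r_H^2+r_\pi(r_m+r_\theta)$.

\begin{proposition}\label{prop:point}
Under Assumptions~\ref{a:id}--\ref{a:nuis}, for every nonrandom sequence $\delta_n\to0$,
\begin{gather}
n^{-1}\sum_i\{\widehat\gamma_i(\theta_0+\delta_n)-\gamma_0(O_i)\}^2=\op(1),\label{eq:square}\\
\Psi_n(\theta_0+\delta_n)=P_n\gamma_0+C\delta_n+\Op(\rho_n)+\op(|\delta_n|+n^{-1/2}).\label{eq:linear}
\end{gather}
\end{proposition}

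Taking $\delta_n=u/\sqrt n$ locates the root of $\Psi_n$ and gives the limit in part (a). Taking $\delta_n\to0$ slowly traps $\widehat\theta$ between two nonrandom points, which handles the numerator of $\widehat\sigma^2$. For the denominator we need a uniform statement, because in part (b) the error of $\widehat\theta$ may be much larger than $h$. Let $f(y)=P\av{w\,m'(y)}$ be the density of $F$.

\begin{proposition}\label{prop:slope}
Under Assumptions~\ref{a:id}--\ref{a:kernel},
\[
\sup_{\theta\in\R}\Big|\Psi_n'(\theta)-\int f(\theta-hu)\phi(u)\,du\Big|=\op(1).
\]
\end{proposition}

Appendix~\ref{app:proof} proves both propositions and the theorem.

\subsection{Necessity of the regularity conditions}\label{sec:needed}

\begin{proposition}\label{prop:counter}
Even for clusters of size one and a known policy, the following hold.
\begin{itemize}
\item[(i)] Theorem~\ref{thm:main}(a) can fail if the bound on $1/\widehat\pi$ is weakened to $0<\widehat\pi<1$.
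\item[(ii)] Theorem~\ref{thm:main}(b) can fail if direct Riemann integrability of $\phi$ is replaced by boundedness and continuity.
\item[(iii)] Theorem~\ref{thm:main}(b) can fail if $nh/\log n\to\infty$ is weakened to $nh\to\infty$.
\end{itemize}
\end{proposition}

Part (iii) matters because CL describe their bandwidth condition both by $nh\to\infty$ and by a polynomial rate. For the standard error, the former is not enough. The examples are in Appendix~\ref{app:counter} and are not used in the proof of the theorem.

\section{Discussion}

Fitting the regression at a preliminary quantile saves computation, and it also makes each score monotone. For pointwise inference, this leaves only the slope to be controlled uniformly, and the slope is a one-dimensional weighted density estimate.

The argument depends on nonnegative weights and a scalar parameter, so it does not replace the general theory of \citet{kallus}. We have also not treated CL's extensions to a continuum of quantile levels or policies. There the fitted regression varies with the index, and a separate argument is needed to control that variation.

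\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

In the proofs of the two propositions, we fix a fold and condition on its training data. Its clusters are then independent with law $P$. A conditional probability that is $\op(1)$ has expectation tending to zero, so the conclusions hold unconditionally. The constant $K\ge1$ may increase from line to line.

\subsection{Proof of Proposition~\ref{prop:point}}

Put $\overline w=\widehat w\pi/\widehat\pi$. By \eqref{eq:plug}, $\widehat w-w=R+\sum_{a'}(\widehat\pi-\pi)(a')\widehat\Omega(a';\cdot)$. Also, $m$ is Lipschitz in $\theta$, and $\widetilde\theta\in\Theta$ with probability tending to one. Assumption~\ref{a:nuis} therefore gives
\begin{equation}\label{eq:rates}
\|\widehat w-w\|+\|\overline w-w\|=\Op(r_\pi+r_H^2),\qquad \|\widehat\mu-\mu\|=\Op(r_m+r_\theta).
\end{equation}
Write $\theta_n=\theta_0+\delta_n$ and $d_n=\widehat\gamma(\theta_n)-\gamma_0$.

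\emph{Second moment.} Almost surely $Y_j\ne\theta_0$, so $\Phi\{(\theta_n-Y_j)/h\}\to\I(Y_j\le\theta_0)$ almost surely and in $L_2$. The two scores are the same polynomial in uniformly bounded arguments, and each fitted argument converges in $\|\cdot\|$, in probability, to its true counterpart. Thus $Pd_n^2=\op(1)$. Markov's inequality gives \eqref{eq:square}. Chebyshev's inequality shows that the sum of $d_n(O_i)-Pd_n$ over the fold is $\op(\sqrt n)$.

\emph{Mean.} By \eqref{eq:omega} and \eqref{eq:id}, $P\gamma_0=0$. Given $X$ and $A=a$, the mean of $\Phi\{(\theta_n-Y)/h\}$ is
\begin{equation}\label{eq:taylor}
\mu_n:=\int m(\theta_n-hu)\phi(u)\,du=\mu+\delta_n m'(\theta_0)+O(\delta_n^2+h^2),
\end{equation}
uniformly in $(X,j,a)$. Here we used the symmetry of $\phi$ and the bound $|m(\theta_0+s)-\mu-sm'(\theta_0)|\le Ks^2$. That bound holds for small $s$ by Taylor's theorem, and for all other $s$ by boundedness. Taking expectations first over $Y$ and then over $A$ gives
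\begin{align*}
Pd_n&=P\av{\overline w(\mu_n-\widehat\mu)+(w+R)(\widehat\mu-q)}\\
&=P\av{w(\mu_n-q)}+P\av{(\overline w-w)(\mu_n-\widehat\mu)}+P\av{R(\widehat\mu-q)}.
\end{align*}
The first term is $C\delta_n+O(\delta_n^2+h^2)$ by \eqref{eq:id} and \eqref{eq:taylor}. The second is
\[
\Op\{(r_\pi+r_H^2)(r_m+r_\theta+|\delta_n|+h^2)\}
\]
by the Cauchy--Schwarz inequality, \eqref{eq:rates} and \eqref{eq:taylor}. The third is $\Op(r_H^2)$. Summing over the folds proves \eqref{eq:linear}. \qed

\subsection{Proof of Proposition~\ref{prop:slope}}

Let $W_i(B)$ be the value of $\av{(D\widehat w/\widehat\pi)\I(Y\in B)}$ at cluster $i$. This is a nonnegative measure on $\R$ with total mass at most $K$. Put $\nu_n=n^{-1}\sum_iW_i$ and $\nu(dy)=f(y)\,dy$. The difference to be bounded is $\int g\,d(\nu_n-\nu)$, where $g(y)=h^{-1}\phi\{(\theta-y)/h\}$.

Partition $\R$ into intervals $B$ of length $b=(h\log n/n)^{1/2}$. Then $b/h\to0$ and $nb/\log n\to\infty$.

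\emph{The histogram.} We claim that $\Delta:=\sup_B|\nu_n(B)-\nu(B)|/b=\op(1)$. Within a fold, the mean of $W_i$ has density $P\av{\overline w\,m'(y)}$. This is at most $K$, and it differs from $f(y)$ by at most $K\|\overline w-w\|=\op(1)$. It therefore suffices to show that $\sup_B|Z_B|=\op(nb)$, where $Z_B$ is the centered sum of $W_i(B)$ over the fold.

Since $W_i(B)^2\le KW_i(B)$, we can fix $K$ so that the variances $v_B$ of the $Z_B$ satisfy $v_B\le Knb$ and $\sum_Bv_B\le Kn$. Let $0<\lambda\le1/K$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each summand gives $\E e^{\pm\lambda Z_B}\le e^{\lambda^2v_B}$. As $e^x-1\le xe^x$,
\[
\E\sum_B\{\cosh(\lambda Z_B)-1\}\le\sum_B\lambda^2v_Be^{\lambda^2v_B}\le ne^{K\lambda^2nb}.
\]
By Markov's inequality and $nb/\log n\to\infty$,
\[
\PP\Big(\sup_B|Z_B|>2K\lambda nb\Big)\le\frac{ne^{K\lambda^2nb}}{\cosh(2K\lambda^2nb)-1}\longrightarrow0.
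\]
Since $\lambda$ can be arbitrarily small, the claim follows.

\emph{The kernel.} Let $\overline g$ equal, on each $B$, the average of $g$ over $B$. It is a probability density, so $|\int\overline g\,d(\nu_n-\nu)|\le\Delta$. On $B$ we have $|g-\overline g|\le\osc(g;B)$, and $(\nu_n+\nu)(B)\le(2K+\Delta)b$. Hence
\[
\Big|\int g\,d(\nu_n-\nu)\Big|\le\Delta+(2K+\Delta)\,b\sum_B\osc(g;B)\le\Delta+(2K+\Delta)\,\omega(b/h).
\]
The right side is $\op(1)$ and does not depend on $\theta$. \qed

\subsection{Asymptotic normality}\label{app:clt}

In part (a), $\rho_n=o(n^{-1/2})$. So \eqref{eq:linear} gives, for each fixed $u$,
\begin{equation}\label{eq:local}
T_n(u):=\sqrt n\{\Psi_n(\theta_0+u/\sqrt n)-P_n\gamma_0\}=Cu+\op(1).
\end{equation}
Since $T_n$ is nondecreasing, it lies between its values at adjacent points of any finite grid. Thus \eqref{eq:local} holds uniformly on bounded intervals.

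Put $U_n=\sqrt n(\widehat\theta-\theta_0)$. Then $T_n(U_n)=-\sqrt nP_n\gamma_0+\op(1)=\Op(1)$. If $|U_n|>u>0$, monotonicity gives
\[
|T_n(U_n)|\ge\min\{T_n(u),-T_n(-u)\}=Cu+\op(1).
\]
Taking $u$ large shows that $U_n=\Op(1)$. We may therefore substitute $U_n$ in \eqref{eq:local}, which yields $CU_n=-\sqrt nP_n\gamma_0+\op(1)$. The central limit theorem for the bounded, centered variable $\gamma_0$ gives the limit in part (a). \qed

\subsection{Consistency of the standard error}

Take $\delta_n=(\rho_n+n^{-1/2})^{1/2}\to0$. By \eqref{eq:linear}, $\Psi_n(\theta_0\pm\delta_n)/\delta_n\to\pm C$ in probability, whereas $\Psi_n(\widehat\theta)/\delta_n\to0$. By monotonicity, $|\widehat\theta-\theta_0|<\delta_n$ with probability tending to one. On that event, each $\widehat\gamma_i(\widehat\theta)$ lies between $\widehat\gamma_i(\theta_0-\delta_n)$ and $\widehat\gamma_i(\theta_0+\delta_n)$, so by \eqref{eq:square},
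\[
n^{-1}\sum_i\{\widehat\gamma_i(\widehat\theta)-\gamma_0(O_i)\}^2\le\sum_{\pm}n^{-1}\sum_i\{\widehat\gamma_i(\theta_0\pm\delta_n)-\gamma_0(O_i)\}^2=\op(1).
\]
By the triangle inequality and the law of large numbers, the numerator of $\widehat\sigma^2$ tends in probability to $P\gamma_0^2$.

The density $f$ is bounded and is continuous at $\theta_0$. Hence $\int f(\theta-hu)\phi(u)\,du\to C$ as $(\theta,h)\to(\theta_0,0)$. Proposition~\ref{prop:slope} now gives $\Psi_n'(\widehat\theta)=C+\op(1)$, which proves part (b). \qed

\subsection{The efficiency bound}

It remains to check that $-\gamma_0/C$ is the efficient influence function. Consider $dP_\varepsilon=(1+\varepsilon S)\,dP$, with $S$ bounded and $PS=0$. Bayes' rule and \eqref{eq:omega} give
\begin{align*}
m_\varepsilon(\theta)&=m(\theta)+\varepsilon\,\E\big[(D/\pi)\{\I(Y\le\theta)-m(\theta)\}S\mid X\big]+O(\varepsilon^2),\\
w_\varepsilon&=w+\varepsilon\,\E(\Omega S\mid X)+o(\varepsilon).
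\end{align*}
The first remainder is uniform in $(X,\theta)$. To integrate the second, we use scores for which $(w_\varepsilon-w)/\varepsilon$ is uniformly bounded. These are dense among centered square-integrable functions. Indeed, for any bounded $S$ the quotients are bounded at each $X$, so we may set $S$ to zero where that bound is large and then recenter.

Substituting the two expansions gives, as $(\varepsilon,\theta)\to(0,\theta_0)$,
\begin{align*}
F_\varepsilon(\theta)-q&=P\big[(1+\varepsilon S)\av{w_\varepsilon\{m_\varepsilon(\theta)-q\}}\big]\\
&=C(\theta-\theta_0)+\varepsilon P(\gamma_0S)+o(|\varepsilon|+|\theta-\theta_0|).
\end{align*}
Since $F_\varepsilon$ is nondecreasing, its $q$-quantile is $\theta_0-\varepsilon P(\gamma_0S)/C+o(\varepsilon)$. Thus $-\gamma_0/C$ represents the pathwise derivative, and by density it is the only centered function that does. Its variance $\sigma^2$ is the efficiency bound. This completes the proof of Theorem~\ref{thm:main}. \qed

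\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $M=1$, and let $X\sim\mathrm{Uniform}(0,1)$, $A\sim\mathrm{Bernoulli}(1/2)$ and $Y=Y(0)=Y(1)\sim N(0,1)$ be independent. Take $H\equiv1/2$, $t=\star$ and $q=1/2$, so that $\theta_0=0$ and $\sigma>0$. Let $\widehat m=m$, and let $\widetilde\theta$ be a training-sample median, which is the inverse probability weighting estimator with the true $\pi$. Then $\widehat\mu=1/2+\Op(n^{-1/2})$. In (ii) and (iii) we take $\widehat\pi=\pi$, so that $\widehat\gamma_i(\theta)=\Phi\{(\theta-Y_i)/h\}-1/2$.

\medskip\noindent(i) Use the Gaussian kernel with $h=n^{-1/3}$. Set $\widehat\pi(1)=e^{-n}$ when $X\le n^{-2/3}$ and $\widehat\pi(1)=1/2$ otherwise. The rate conditions hold with $r_\pi=n^{-1/3}$. The set $I=\{i:X_i\le n^{-2/3},A_i=1\}$ has size $n^{1/3}\{1/2+\op(1)\}$, and
\[
n\Psi_n(\theta)=\frac{e^n}{2}\sum_{i\in I}\big[\Phi\{(\theta-Y_i)/h\}-\widehat\mu\big]+O(n).
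\]
At $\theta=u/\sqrt n$, the sum divided by $|I|^{1/2}$ converges in law to $N(0,1/4)$. So $\PP\{\Psi_n(u/\sqrt n)<-1\}\to1/2$ for every $u$, and by monotonicity $\sqrt n\,\widehat\theta$ is not bounded in probability.

\medskip\noindent(ii) For $k\ge1$, choose a dense open set $G_k\subset\R/\mathbb Z$ of measure at most $16^{-k}$. Finitely many translates of $G_k$ always intersect, so any $4^k$ points can be moved into $G_k$ by a common shift. Exhaust $G_k$ by increasing open sets whose closures lie in $G_k$. By compactness of $(\R/\mathbb Z)^{4^k}$, one of these closures, say $E_k$, has the same shifting property. The set
\[
E=\bigcup_{k\ge1}\{u\in[2^k,2^{k+1}]:u\bmod1\in E_k\}
\]
is closed, and $\int_E(1+u^2)\,du<\infty$. Take a continuous function into $[0,1]$ that equals one on $E$ and vanishes outside a neighborhood on which this integral is still finite. Symmetrizing and normalizing gives a bounded continuous kernel $\phi$, with finite second moment, that is bounded away from zero on $E$.

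Let $h=n^{-2/3}$ and choose $k$ with $1\le2^kh<2$, so that $4^k\ge n$. Move an exact root of $\Psi_n$ by at most $h$ to a point $\widehat\theta$ at which every $(\widehat\theta-Y_i)/h$ lies in $E_k$ modulo one. Because $h=o(n^{-1/2})$, the locally uniform expansion in Section~\ref{app:clt} shows that $\Psi_n(\widehat\theta)=\op(n^{-1/2})$. With probability tending to one, a fixed positive fraction of the $\widehat\theta-Y_i$ lie in $[2^kh,2^{k+1}h]$. Then $\Psi_n'(\widehat\theta)\ge c/h$ for a constant $c>0$, and $\widehat\sigma\to0$ in probability.

\medskip\noindent(iii) Use the triangular kernel on $[-1,1]$ with $h=\sqrt{\log n}/n$. Uniform spacings are normalized independent exponential variables, and the normal density is less than one. Hence, with probability tending to one, the largest of the $\lceil n^{1/3}\rceil$ spacings following the sample median exceeds $(\log n)/(4n)$, which is eventually larger than $2h$. Its midpoint $\widehat\theta$ then satisfies $\Psi_n(\widehat\theta)=O(n^{-2/3})$ and $\Psi_n'(\widehat\theta)=0$, so $\widehat\sigma$ is infinite. \qed

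\end{document}
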